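\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Two-Sample IV without Independence: Efficiency Bounds and Weak-Instrument Tests from Normal Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two-sample IV usually treats its samples as independent. This can fail when they share individuals or clusters, and the output of the two regressions does not contain the cross-covariance needed for a correction. We study what can be learned when that matrix is unknown, in the normal model for the summary statistics with known marginal variances, one treatment and valid instruments. We construct randomized tests whose level is controlled for every cross-covariance and every number and strength of instruments, with a critical value close to the normal one. When the relative eigenvalues of the two variance matrices are bounded away from zero and infinity, we obtain two optimality results. The first is the sharp asymptotic minimax bound for the magnitude of a nonzero effect under strong, many and many weak instruments. A two-step estimator that uses no cross-products between the samples comes arbitrarily close to it, and converges at the same rate as under known independence. The second is the minimax detection boundary for bounded effects, up to constants, for every number and strength of instruments and every bound on the dependence. Our tests attain it. It shows that unknown dependence worsens rates only for the sign of the effect and for effects near zero.
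\end{abstract}

\section{Introduction}

Two-sample instrumental variables estimation goes back to Klevmarken (1982) and Angrist and Krueger (1992); see also Inoue and Solon (2010). The reduced form is estimated in one data set and the first stage in another. Kasenally, Guan and Windmeijer (2026) show that the coefficients and variance matrices from these two regressions suffice for efficient estimation and for testing under general heteroskedasticity, provided that the samples are independent.

Independence is often doubtful. In their application, taken from Marshall (2019), both surveys cover the same states and inference is clustered by state. A state-level shock that moves both schooling and voting then correlates the two sets of coefficients. In Mendelian randomization, the two studies often share participants (Burgess, Davies and Thompson, 2016). The resulting cross-covariance matrix is not part of either regression's output. With a few strong instruments it affects only the standard error. With weak or many instruments it also determines the bias, and the usual remedies need its value.

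We treat the whole matrix as a nuisance parameter, restricted only by a bound $\rho$ on the canonical correlations. Setting $\rho=1$ imposes nothing. We work in the normal model with known marginal variances, one treatment and $k$ valid instruments with concentration parameter $\mu^2$.

Section \ref{sec:est} considers a nonzero effect $\beta$ when $\mu^2/\sqrt{k}\to\infty$ and the relative eigenvalues of the two variance matrices are bounded away from zero and infinity. We derive the sharp minimax bound for estimating $|\beta|$ and a two-step estimator that approaches it. Its rate does not depend on $\rho$, even in designs where the estimators built for independent samples are inconsistent. We also find the threshold for recovering the sign when $\mu^2$ is proportional to $k$.

Section \ref{sec:test} gives randomized tests that have correct level in the normal model without further conditions. Their critical value does not depend on $k$. Under strong instruments they attain the maximin power bound wherever that bound exceeds one half. For the hypothesis of no effect we also give a closed-form test that needs no randomization. Section \ref{sec:rate} determines, up to constants, which pairs of bounded effects can be told apart under the eigenvalue condition, for all $k$, $\mu$ and $\rho$.

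The closest work is Cocci and Plagborg-M{\o}ller (2025), who derive worst-case standard errors and efficient weights when correlations between moments are unknown. They assume strong identification and a fixed number of moments, and in that case our bound reduces to their type of worst-case variance. Cha, Sasaki and Tan (2026) bound standard errors in combined data, including those of two-sample 2SLS. The weak-instrument tests of Choi, Gu and Shen (2018) and the many-instrument estimators of Ye, Shao and Kang (2021) and Schur et al.\ (2026) are derived for independent samples. Mounier and Kutalik (2023) correct for overlap by estimating it from additional genome-wide data.

We use several earlier ideas. That the covariance of a sum and a difference is free of the unknown correlation is the observation of Pitman (1939) and Morgan (1939). Our test statistic has the form of that of Kleibergen (2002). It splits the information by adding and subtracting artificial noise, as in Andrews and Armstrong (2017), and its weights are those of covariance intersection (Julier and Uhlmann, 1997). Lemma \ref{lem:key} uses the Gaussian change of variables for monotone shifts; see \"Ust\"unel and Zakai (2000). Averaging over first-stage directions to obtain many-instrument bounds follows Chioda and Jansson (2009) and Mikusheva and Sun (2022).

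\section{Model}

Let $y=x\beta+u$ and $x=z'\pi+v$, with scalar $x$, $k$ instruments, and covariates partialled out. Let $Y$ be the vector of OLS coefficients of $y$ on $z$ in sample 1, and $X$ that of $x$ on $z$ in sample 2. Their variance matrices are $V_y$ and $V_x$. Write $\|a\|_y^2=a'V_ya$ and $\|a\|_x^2=a'V_xa$.

\begin{assumption}\label{ass:normal}
$(Y,X)$ is jointly normal with $\E Y=\beta\pi$ and $\E X=\pi$. The matrices $V_y$ and $V_x$ are known and positive definite. For a known $\rho\in[0,1]$, the matrix $C=\cov(Y,X)$ is an unknown element of
\[
\mathcal{C}_\rho=\{C:\ |a'Cc|\le\rho\|a\|_y\|c\|_x\text{ for all }a,c\}.
\]
\end{assumption}

For fixed $k$ this is the usual weak-instrument limit. It allows heteroskedasticity, clustering and different instrument distributions in the two samples, and $C$ need not be symmetric. If the samples are i.i.d.\ from one population, have sizes $n_1$ and $n_2$, and share at most $n_0$ observations, one may take $\rho=n_0/\sqrt{n_1n_2}$ in the limit. A test of $H_0:\beta=b$ has \emph{level} $\alpha$ if its null rejection probability is at most $\alpha$ for all $\pi\in\mathbb{R}^k$ and $C\in\mathcal{C}_\rho$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

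The model is unchanged by a nonsingular transformation of the instruments. In Sections \ref{sec:est} and \ref{sec:rate} we use this to set
\[
V_x=I,\qquad V_y=S=\diag(s_1,\dots,s_k),\qquad \mu^2=\pi'V_x^{-1}\pi=\|\pi\|^2 .
\]
The $s_j$ are the eigenvalues of $V_x^{-1}V_y$. Those two sections also use the following condition.

\begin{assumption}\label{ass:eig}
$1/M\le s_j\le M$ for all $j$, where $M>1$ is a constant.
\end{assumption}

To see the difficulty, let $S=I$ and $C=cI$. With many instruments the two-sample 2SLS estimator $X'Y/X'X$ is centered at $(\beta\mu^2+ck)/(\mu^2+k)$, so its bias need not be towards zero. The debiased estimator $X'Y/(X'X-k)$ is centered at $\beta+ck/\mu^2$.

\section{Two-step Estimation and the Efficiency Bound}\label{sec:est}

For a function $w$ on $[1/M,M]$, put $w_j=w(s_j)$ and
\[
\hat m(w)=\sum_jw_j(X_j^2-1),\qquad
\hat\beta(w)=\left\{\frac{\sum_jw_j(Y_j^2-s_j)}{\hat m(w)}\right\}^{1/2}.
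\]
Neither sum has a mean that depends on $C$. Thus $\hat\beta(w)$ estimates $|\beta|$. It is the geometric mean of the forward and reverse debiased estimators, in which their common cross-product cancels.

The first step is $\hat\beta_1=\hat\beta(1)$. The estimated worst-case variance for weights $w$ is
\[
\hat V(w)=\frac{\hat m(sw^2)+\hat\beta_1^2\hat m(w^2)+2\rho\hat\beta_1\sqrt{\hat m(sw^2)\hat m(w^2)}
+\sum_jw_j^2(s_j^2+\hat\beta_1^4)/(2\hat\beta_1^2)}{\hat m(w)^2},
\]
where $s$ denotes the identity function. Let $\mathcal{W}_L$ be the continuous functions with values in $[1/L,1]$ that are linear on each of $L$ equal subintervals of $[1/M,M]$. Let $\hat w$ minimize $\hat V$ over $\mathcal{W}_L$. The two-step estimator is $\hat\beta_{2s}=\hat\beta(\hat w)$. Undefined expressions may be given arbitrary values, as they occur with vanishing probability below.

Let $H_k=k^{-1}\sum_j\delta_{s_j}$ and $G_\pi=\|\pi\|^{-2}\sum_j\pi_j^2\delta_{s_j}$. These record how the instruments and their strength are distributed over the variance ratios. We write $G(f)=\int f\,dG$.

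\begin{assumption}\label{ass:seq}
$\rho>0$ is fixed. Along a sequence of models, $|\beta|\to\beta_0\in(0,\infty)$, $\mu^2/\sqrt k\to\infty$, $k/(k+\mu^2)\to\tau\in[0,1]$, and $H_k\to H$ and $G_\pi\to G$ weakly.
\end{assumption}

This covers strong instruments ($\tau=0$), many instruments ($0<\tau<1$) and many weak instruments ($\tau=1$). The matrices $C\in\mathcal{C}_\rho$ may vary arbitrarily along the sequence. Define the rate $r=\sqrt{\mu^2+k}/\mu^2$ and
\begin{align*}
Q(w)={}&(1-\tau)\Big\{G(sw^2)+\beta_0^2G(w^2)+2\rho\beta_0\sqrt{G(sw^2)G(w^2)}\Big\}\\
&+\tau H\Big(w^2\,\frac{s^2+\beta_0^4}{2\beta_0^2}\Big).
\end{align*}
Let $\mathcal{V}(w)=Q(w)/G(w)^2$. Let $\mathcal{V}_L$ be its minimum over $\mathcal{W}_L$, and $\mathcal{V}^*$ its infimum over all continuous $w$ with $G(w)\ne0$.

For $\eta>0$, the neighborhood $\mathcal{N}_\eta$ consists of all $(\beta^*,\pi^*,C^*)$ such that $C^*\in\mathcal{C}_\rho$, $|\beta^*|$ is within $\eta$ of $\beta_0$, $\|\pi^*\|/\mu$ is within $\eta$ of 1, and $G_{\pi^*}$ is within $\eta$ of $G$ in bounded Lipschitz distance.

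\begin{theorem}\label{thm:est}
Let Assumptions \ref{ass:normal}--\ref{ass:seq} hold, and fix $t>0$ and $\eta>0$.
\begin{enumerate}
\item[(a)] For each fixed $L$, $\hat V(\hat w)/r^2\to_p\mathcal{V}_L$ and
\[
\limsup P\big(\,\big|\hat\beta_{2s}-|\beta|\big|>tr\big)\le2\bar\Phi\big(t/\sqrt{\mathcal{V}_L}\big).
\]
Moreover, $\mathcal{V}_L\to\mathcal{V}^*$ as $L\to\infty$.
\item[(b)] Every sequence of estimators $\tilde\beta$ satisfies
\[
\liminf\ \sup_{\mathcal{N}_\eta}P\big(\,\big|\tilde\beta-|\beta^*|\big|>tr\big)\ge2\bar\Phi\big(t/\sqrt{\mathcal{V}^*}\big).
\]
\item[(c)] Let $0<\tau<1$, and let $\rho^*$ be the supremum of $(1-\tau)\beta_0G(w)/\{\tau H(w\sqrt s)\}$ over continuous $w>0$. If $\rho<\rho^*$, then for any such $w$ whose ratio exceeds $\rho$, the sum $\sum_jw_jX_jY_j$ has the sign of $\beta$ with probability tending to one. If $\rho>\rho^*$, every rule for choosing the sign has worst-case error probability over $\mathcal{N}_\eta$ at least $1/2-o(1)$.
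\end{enumerate}
\end{theorem}

Proofs are in the Appendix. By (a), $\hat\beta_{2s}\pm1.96\,\hat V(\hat w)^{1/2}$ covers $|\beta|$ with asymptotic probability at least 95\%. By (b), cross-products of $Y$ and $X$ cannot improve the asymptotic worst-case precision for $|\beta|$, however small the fixed $\rho>0$ is.

\subsection{Homoskedasticity}

Under homoskedasticity and homogeneity, $V_y=sV_x$ for a scalar $s$. The weights then play no role, and the bound is attained by
\[
\hat\beta_1=\sqrt{s\,\frac{F_y-1}{F_x-1}},\qquad F_y=\frac{Y'V_y^{-1}Y}{k},\quad F_x=\frac{X'V_x^{-1}X}{k}.
\]
The efficient estimator is therefore a function of the two $F$-statistics. Its worst-case asymptotic variance is
\[
\frac{s+\beta^2+2\rho|\beta|\sqrt s}{\mu^2}+\frac{k}{\mu^4}\,\frac{s^2+\beta^4}{2\beta^2},
\]
compared with $(s+\beta^2)/\mu^2+ks/\mu^4$ for LIML under known independence (Bekker, 1994). For $0<\tau<1$ we have $(F_x-1)(F_y-1)\to_p\rho^{*2}$. The threshold for recovering the sign is thus
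\[
(F_x-1)(F_y-1)=\rho^2 .
\]

For example, let $s=1$, $\beta=0.3$, $k=1000$ and $\mu^2/k=10$. The two formulas give standard errors of $0.015$ with $\rho=1$ and $0.011$ under known independence. The bias of the usual debiased estimator can be as large as $0.1$.

\section{Weak-Instrument Robust Tests}\label{sec:test}

We now use Assumption \ref{ass:normal} only. To test $H_0:\beta=b$, let
\[
V_b=V_y+b^2V_x,\qquad
\kappa=\rho\{\lambda_{\max}(V_b^{-1}V_y)\lambda_{\max}(V_b^{-1}V_x)\}^{1/2},
\]
so that $\|V_b^{-1/2}CV_b^{-1/2}\|\le\kappa$ on $\mathcal{C}_\rho$. Choose constants $\epsilon>0$ and $(p,q)\ne(0,0)$. Draw $U_1,U_2\sim\mathcal{N}(0,V_b)$, independently of each other and of the data, and form
\[
g=Y-bX+\epsilon U_1,\qquad h=pY+qX-\epsilon^{-1}(DV_b^{-1}U_1+\omega U_2),
\]
where
\[
D=pV_y-bqV_x+\kappa|q-bp|V_b,\qquad \omega=\kappa(|q|+|bp|+|q-bp|).
\]
The vector $g$ has mean zero under $H_0$, and $h$ estimates a multiple of $\pi$. Their covariance is
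\begin{equation}\label{eq:Gamma}
\Gamma=\cov(g,h)=qC-bpC'-\kappa|q-bp|V_b .
\end{equation}
It is unknown, but for every $C\in\mathcal{C}_\rho$,
\begin{equation}\label{eq:diss}
\Gamma+\Gamma'\preceq0,\qquad \|V_b^{-1/2}\Gamma V_b^{-1/2}\|\le\omega .
\end{equation}
The choice $(p,q)=(0,1)$ uses the first stage and makes an allowance for bias. The choice $(p,q)=(1,b)$ makes $\Gamma$ antisymmetric and needs no allowance.

The largest value of $\var(a'g)$ over $\mathcal{C}_\rho$ is
\[
\sigma_\epsilon(a)^2=(1+\epsilon^2)a'V_ba+2\rho|b|\,\|a\|_y\|a\|_x ,
\]
attained at $C_a=-\rho\operatorname{sign}(b)V_yaa'V_x/(\|a\|_y\|a\|_x)$. The function $\sigma_\epsilon$ is a strictly convex norm. For any norm $\sigma\ge\sigma_\epsilon$, let $a(h)$ maximize $a'h$ subject to $\sigma(a)\le1$. The test statistic is
\[
K=g'a(h).
\]
For $\sigma=\sigma_\epsilon$ and $\rho b\neq0$, this equals $g'V^{-1}h/\sqrt{h'V^{-1}h}$. Here $V=(1+\epsilon^2+\rho\nu)V_y+(1+\epsilon^2+\rho/\nu)b^2V_x$, and $\nu>0$ maximizes $h'V^{-1}h$.

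Score tests normally rely on independence of $g$ and $h$. The next lemma lets us use the sign condition in (\ref{eq:diss}) instead.

\begin{lemma}\label{lem:key}
Let $h\sim\mathcal{N}(\bar h,\Omega)$ with $\Omega$ positive definite, and let $\Gamma+\Gamma'\preceq0$. Let $\psi$ be convex and Lipschitz, and put $a=\nabla\psi(h)$. For every $\zeta\ge0$,
\[
\E\exp\Big\{\zeta a'\Gamma\Omega^{-1}(h-\bar h)-\tfrac12\zeta^2a'\Gamma\Omega^{-1}\Gamma'a\Big\}\le1 .
\]
\end{lemma}

Let $\psi_0(\pi)=\max\{a'\pi:\sigma_0(a)\le1\}$.

\begin{theorem}\label{thm:test}
Let Assumption \ref{ass:normal} hold. Let $0<\alpha\le0.05$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and
\[
c_\alpha=z_\alpha+\frac{\phi(z_\alpha)}{2\alpha}\,\frac{\epsilon^2}{1+\epsilon^2}.
\]
\begin{enumerate}
\item[(a)] The test that rejects when $K\ge c_\alpha$ has level $\alpha$.
\item[(b)] For every $\beta$ and $\pi\neq0$ there is a $C\in\mathcal{C}_\rho$ at which no level-$\alpha$ test has power above $\Phi(|\beta-b|\psi_0(\pi)-z_\alpha)$.
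\item[(c)] Fix $k$, $V_y$, $V_x$, $\pi_0$ and $\theta$ with $\theta\psi_0(\pi_0)>z_\alpha$. Let $\pi=m\pi_0$ and $\beta=b+\theta/m$ with $m\to\infty$. Take $\sigma=\sigma_\epsilon$, fixed $(p,q)$ with $pb+q>0$, $\epsilon\to0$ and $\epsilon m\to\infty$. Then the smallest power of the test over $\mathcal{C}_\rho$ converges to the bound in (b).
\end{enumerate}
\end{theorem}

A two-sided 5\% test applies (a) to $(p,q)$ and $(-p,-q)$, with critical value $1.96+1.17\epsilon^2/(1+\epsilon^2)$. For $\epsilon=0.3$ this is $2.06$, whatever the number of instruments. Inverting the tests gives a confidence set for $\beta$. For fixed $k$ and $\epsilon$, the test with $\sigma=\sigma_\epsilon$ remains asymptotically valid when the coefficients are only asymptotically normal and the variances are estimated; see Appendix \ref{app:test}.

\subsection{Testing for no effect}

At $b=0$ the variance of $Y-bX$ is known, and randomization can be avoided.

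\begin{proposition}\label{prop:zero}
Let Assumption \ref{ass:normal} hold, $0<\alpha<1/2$ and $\kappa=\rho\lambda_{\max}(V_y^{-1}V_x)^{1/2}$. The test of $H_0:\beta=0$ that rejects when
\[
Y'V_y^{-1}X>z_\alpha\sqrt{X'V_y^{-1}X}+\kappa\,Y'V_y^{-1}Y
\]
has level $\alpha$. The same holds with $-Y$ in place of $Y$.
\end{proposition}

Under homoskedasticity and homogeneity, this compares the usual score statistic with $z_\alpha+\rho F_y\sqrt{k/F_x}$.

\section{The Detection Boundary}\label{sec:rate}

Theorem \ref{thm:est} keeps $\beta$ and $\rho$ away from zero. The next result removes both restrictions, at the price of unspecified constants. For $m>0$ define
\[
\Delta=\frac{m^2|\beta^2-b^2|}{\sqrt{k+m^2(\beta^2+b^2)}}+\frac{m^2|\beta-b|}{\rho k+\sqrt{k+m^2}} .
\]
The \emph{combined test} rejects if any of the four tests with $(p,q)=\pm(1,b)$ or $\pm(0,1)$ rejects. Each uses level $\alpha/4$, $\epsilon=1$ and $\sigma(a)^2=3a'V_ba$. By Theorem \ref{thm:test}, it has level $\alpha$.

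\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:normal} and \ref{ass:eig} hold, and let $|b|,|\beta|\le M$, $0<\alpha\le0.2$ and $0<\eta<1$. There are positive constants $c_1$ and $c_2$, depending only on $(M,\alpha,\eta)$, such that the following hold for all $k\ge1$, $m>0$ and $\rho\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\Delta\ge c_2$, the combined test has power at least $1-\eta$ against $\beta$, for all $\|\pi\|\ge m$ and $C\in\mathcal{C}_\rho$.
\item[(b)] If $\Delta\le c_1$, every level-$\alpha$ test has power at most $\alpha+\eta$ against $\beta$, for some $\|\pi\|\ge m$ and $C=0$.
\end{enumerate}
\end{theorem}

The first term of $\Delta$ is the information in the two marginal distributions, and the second is the information in the cross-product. Part (b) holds at $C=0$, so a test that guards against dependence bears its cost even when the samples are independent. Three cases describe the boundary.

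If $b$ is bounded away from zero and $\beta$ has the same sign, the detectable difference is of order $\sqrt{k+m^2}/m^2$ for every $\rho$, including $\rho=0$.

If $\beta=-b$, the first term vanishes. The sign is detectable only when $|b|$ is at least of order $(\rho k+\sqrt{k+m^2})/m^2$.

If $b=0$, the smallest detectable effect is of order
\[
\min\left\{\frac{k^{1/4}}{m},\ \frac{\rho k+\sqrt{k+m^2}}{m^2}\right\}.
\]
The first entry is the rate of the reduced-form $F$-test. When $m^2/k$ is at most of order $\rho^2\sqrt k$, the treatment sample therefore cannot improve the rate for testing no effect.

These results rely on valid instruments, because direct effects can mimic dependence. Suppose that $\pi\sim\mathcal{N}(0,\lambda I)$ and $C=0$, and that independent $\mathcal{N}(0,\nu)$ direct effects are added to the entries of $Y$. The data then have the same law as in a valid model with $\tilde\beta^2=\beta^2+\nu/\lambda$ and $C=\lambda(\beta-\tilde\beta)I$, whenever this matrix is in $\mathcal{C}_\rho$.

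\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:est}}

Put $d=\sqrt{\mu^2+k}$. Then $d\to\infty$ and $r=d/\mu^2\to0$.

\subsubsection*{Part (a)}

For continuous $f$, the ratio $\hat m(f)/\mu^2$ has mean $G_\pi(f)$ and variance $O(r^2)$, so it converges in probability to $G(f)$. Let $e_y=Y-\beta\pi$, $e_x=X-\pi$ and $W=\diag(w_j)$. Then $\hat\beta(w)^2-\beta^2=T(w)/\hat m(w)$, where
\[
T(w)=2\beta\pi'W(e_y-\beta e_x)+(e_y'We_y-\tr WS)-\beta^2(e_x'We_x-\tr W).
\]
This has mean zero and
\[
\var T(w)=4\beta^2\var\{\pi'W(e_y-\beta e_x)\}+2\sum_jw_j^2(s_j^2+\beta^4)-4\beta^2\tr(WCWC').
\]
If $w\ge0$, the last trace is a squared Frobenius norm. Bounding the first term with the definition of $\mathcal{C}_\rho$ gives
\begin{equation}\label{eq:varT}
\limsup\ \var T(w)/(4\beta_0^2d^2)\le Q(w).
\end{equation}
For $w$ of either sign, bounding the three terms of $T(w)$ separately gives (\ref{eq:varT}) with $3Q(w)$ on the right.

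We can write $T(w)=\sum_i\{l_i(\xi_i^2-1)+b_i\xi_i\}$ with independent standard normal $\xi_i$, $\max|l_i|=O(1)$ and $\sum_i(l_i^2+b_i^2)=O(d^2)$. Its cumulant of order $n\ge3$ is a fixed linear combination of $\sum l_i^n$ and $\sum l_i^{n-2}b_i^2$, and so is $O(d^2)$. Every subsequential limit of $T(w)/d$ is therefore a centered, possibly degenerate, normal law. In particular $\hat\beta_1\to_p\beta_0$.

The set $\mathcal{W}_L$ is compact and finite-dimensional, and $G(w)\ge1/L$ on it. Hence $\hat V/r^2\to_p\mathcal{V}$ uniformly on $\mathcal{W}_L$. It follows that $\hat V(\hat w)/r^2\to_p\mathcal{V}_L$, and that the distance from $\hat w$ to the set of minimizers of $\mathcal{V}$ tends to zero in probability.

Define the $L^2$ norms $A=G(sw^2)^{1/2}$ and $B=\beta_0G(w^2)^{1/2}$. The term in braces in $Q$ equals $(1-\rho)(A^2+B^2)+\rho(A+B)^2$. By strict convexity of $L^2$ norms, any two minimizers, rescaled to have $G(w)=1$, differ by an element of the subspace $\{w:Q(w)=0\}$. The linear map $T/d$ is $O_p(1)$ on the span of $\mathcal{W}_L$, and is $o_p(1)$ on the part of that span where $Q=0$. For a fixed minimizer $w^*$ we thus have
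\[
\frac{\hat\beta_{2s}-|\beta|}{r}=\frac{T(\hat w)}{2\beta_0d\,G(\hat w)}+o_p(1)=\frac{T(w^*)}{2\beta_0d\,G(w^*)}+o_p(1).
\]
By (\ref{eq:varT}), every limit law is centered normal with variance at most $\mathcal{V}_L$.

Finally, $\mathcal{V}$ is scale invariant and $\mathcal{V}(|w|)\le\mathcal{V}(w)$. Every continuous $w$ with values in $[0,1]$ is a uniform limit of elements of $\mathcal{W}_L$. Hence $\mathcal{V}_L\to\mathcal{V}^*$.

\subsubsection*{Part (b)}

We use the H\'ajek--Le Cam theorem in the following form; see van der Vaart and Wellner (1996, Section 3.11). Suppose that, for each value of a Euclidean parameter $\vartheta$, a statistic converges in total variation to $\mathcal{N}(A\vartheta,\Sigma)$, with $\Sigma$ nonsingular and $A$ of full column rank. Let $v$ be the smallest variance of a linear unbiased estimator of a coordinate $\theta$ of $\vartheta$ in the limit model. Then all estimators based on the statistic, including randomized ones, satisfy
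\[
\sup_{\Theta\text{ finite}}\liminf\ \max_{\vartheta\in\Theta}P(|\tilde\theta-\theta|>t)\ge2\bar\Phi(t/\sqrt v).
\]

\emph{Blocks.} Fix $0<\rho'<\rho$. Split $[1/M,M]$ into intervals $I_i$ of length at most $\delta<\eta$, whose interior endpoints are atoms of neither $G$ nor $H$. Let $\bar s_i$ be the left endpoint of $I_i$, and put $G_i=G(I_i)$ and $H_i=H(I_i)$. Block $i$ consists of the $k_i$ coordinates with $s_j\in I_i$. Continuous functions are dense in $L^2(G+H)$, so $\mathcal{V}^*\le\mathcal{V}(w)$ also holds for step functions.

On blocks with $G_i=0$ we set $\pi^*=0$ and use independent errors, so these can be ignored. The other blocks are eventually nonempty. Call one of them \emph{large} if $\tau H_i>0$ and \emph{small} otherwise. If $\tau=1$ and a small block exists, its indicator shows that $\mathcal{V}^*=0$ and there is nothing to prove. We may therefore assume $\tau<1$ whenever a small block exists.

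\emph{A submodel.} For local parameters $\vartheta=(\theta,(\nu_i),(\gamma_i))$, put
\[
\beta^*=\beta_0+r\theta,\qquad m_i^2=\mu^2G_i(1+r\nu_i).
\]
Put $c_i=\gamma_id/k$ on large blocks and $c_i=0$ on small ones, so that $c_i\to0$. Let $\xi=(\xi_{x,i},\xi_{y,i})_i$ be centered normal with $\var\xi_x=I$ and $\var\xi_y=\diag(\bar s_i)$. Its cross-covariance $R$ has canonical correlations at most $\rho'$ and is chosen below. The law of $\xi$ is nonsingular.

In block $i$, form a $k_i\times2$ matrix whose first row is
\[
a_i'=(m_i+\xi_{x,i},\ \beta^*m_i+\xi_{y,i}).
\]
Its other rows are independent centered normal pairs with variances $(1,\bar s_i)$ and covariance $c_i$. Premultiply it by an independent uniformly distributed orthogonal matrix $O_i$. Use the two columns as the block of $(X,Y)$, and add independent $\mathcal{N}(0,s_j-\bar s_i)$ noise to each $Y_j$.

Given the $O_i$, the canonical correlations are at most $\max\{\rho',\max_i|c_i|/\sqrt{\bar s_i}\}$. The data thus eventually satisfy Assumption \ref{ass:normal} with a parameter in $\mathcal{N}_\eta$, and the supremum in (b) is at least the average over the $O_i$. Under this average, the data can be generated without knowing $\vartheta$ from the $2\times2$ Gram matrices of the large blocks, taken before noise is added, and the vectors $a_i$ of the small blocks.

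\emph{The limit model.} The Gram matrix of a large block is $a_ia_i'$ plus an independent Wishart matrix with $k_i-1$ degrees of freedom. Once standardized, a Wishart matrix with identity scale converges to a normal law in total variation. This is Prokhorov's form of the central limit theorem, which applies to i.i.d.\ sums with finite variance when some partial sum has a density. The case $c_i\ne0$ follows by a convergent affine transformation.

Subtract the mean at $\vartheta=0$ from the Gram matrix and divide by $d$. Given $\xi$, the term $a_ia_i'$ contributes a convergent shift. The diagonal entries converge to
\begin{align*}
Z_{x,i}&=G_i\nu_i+2\sqrt{(1-\tau)G_i}\,\xi_{x,i}+\sqrt{2\tau H_i}\,\chi_{x,i},\\
Z_{y,i}&=G_i(\beta_0^2\nu_i+2\beta_0\theta)+2\beta_0\sqrt{(1-\tau)G_i}\,\xi_{y,i}+\bar s_i\sqrt{2\tau H_i}\,\chi_{y,i},
\end{align*}
where the $\chi$'s are independent standard normal variables, independent of $\xi$. The off-diagonal entry has a normal limit whose mean contains the term $H_i\gamma_i$.

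For a small block, subtract $\mu\sqrt{G_i}(1,\beta_0)$ from $a_i'$ and multiply its two entries by $2\sqrt{(1-\tau)G_i}$ and $2\beta_0\sqrt{(1-\tau)G_i}$. The limit is given by the same two equations. The convergence of all these statistics is joint and in total variation, by dominated convergence over $\xi$ and continuity of translation in $L^1$.

\emph{The bound.} A linear unbiased estimator of $\theta$ in the limit model cannot use the off-diagonal entries, because each has its own free parameter $\gamma_i$. To eliminate the $\nu_i$ it must have the form $\sum_iw_i(Z_{y,i}-\beta_0^2Z_{x,i})/(2\beta_0)$ with $\sum_iw_iG_i=1$. Its variance is
\[
(1-\tau)\var_R\Big\{\sum_iw_i\sqrt{G_i}(\xi_{y,i}-\beta_0\xi_{x,i})\Big\}+\tau\sum_iw_i^2H_i\frac{\bar s_i^2+\beta_0^4}{2\beta_0^2}.
\]
This is convex in $w$ and affine in $R$, and $R$ ranges over a compact convex set. By the minimax theorem, we can choose $R$ so that the minimum over $w$ equals $\inf_w\max_R$. The maximum over $R$ is $Q$ at the step function $w$, with $\rho'$ in place of $\rho$ and $\bar s_i$ in place of $s$. Since $s\le(1+M\delta)\bar s_i$ on $I_i$,
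\[
v\ge(\rho'/\rho)(1+M\delta)^{-2}\mathcal{V}^* .
\]
Apply the H\'ajek--Le Cam theorem, and then let $\delta\downarrow0$ and $\rho'\uparrow\rho$.

\subsubsection*{Part (c)}

The sum $\sum_jw_jX_jY_j$ has mean $\beta\mu^2G_\pi(w)+\sum_jw_jC_{jj}$ and variance $O(d^2)$. Also $|C_{jj}|\le\rho\sqrt{s_j}$. Dividing by $d^2$ proves the first claim.

If $\rho>\rho^*$, then $(1-\tau)\beta_0\,dG\le\rho^*\tau\sqrt s\,dH$ as measures. Use the blocks above. Now $G_i>0$ implies $H_i>0$, and so $k_i\to\infty$. Let $\Lambda$ be diagonal, with entries $\mu^2G_i/k_i$ on block $i$. For small enough $\delta$, both $\pm\beta_0\Lambda$ eventually lie in $\mathcal{C}_\rho$.

Draw $\pi^*\sim\mathcal{N}(0,\Lambda)$, and set $\beta^*=\pm\beta_0$ and $C^*=-\beta^*\Lambda$. The parameter lies in $\mathcal{N}_\eta$ with probability tending to one. For either sign, $X$ and $Y$ are marginally independent, with laws $\mathcal{N}(0,I+\Lambda)$ and $\mathcal{N}(0,S+\beta_0^2\Lambda)$. The two average error probabilities of any rule therefore sum to one. \qed

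\subsection{Proofs for Section \ref{sec:test}}\label{app:test}

\subsubsection*{Lemma \ref{lem:key}}

Convolving $\psi$ with a normal density of small variance makes it smooth and keeps it convex. The gradients converge almost everywhere as that variance tends to zero. By Fatou's lemma we may thus take $\psi$ smooth. Let $f$ be the density of $h$, and put
\[
\Psi(h)=h-\zeta\Gamma'\nabla\psi(h).
\]
The expectation in the lemma equals $\int f(\Psi(h))\,dh$. It suffices to show that $\Psi$ is injective and that its Jacobian determinant is at least one in absolute value.

With $P=\nabla^2\psi\succeq0$, the Jacobian determinant is
\[
\det(I-\zeta\Gamma'P)=\det(I-\zeta P^{1/2}\Gamma'P^{1/2}).
\]
The symmetric part of the last matrix is at least $I$, so all its singular values are at least one.

Suppose that $\Psi(h_1)=\Psi(h_2)$. Put $e=\nabla\psi(h_1)-\nabla\psi(h_2)=\bar P(h_1-h_2)$, where $\bar P\succeq0$ is the average Hessian on the segment. Then $h_1-h_2=\zeta\Gamma'e$, so
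\[
(h_1-h_2)'\bar P(h_1-h_2)=\zeta e'\Gamma'e\le0 .
\]
This forces $e=0$, and hence $h_1=h_2$. \qed

\subsubsection*{Theorem \ref{thm:test}}

(a) If $\omega=0$, then $\Gamma=0$. Given $h$, the statistic $K$ is then centered normal with variance at most one, and the claim follows.

Let $\omega>0$ and $\Omega=\var h$. Since $\Omega\succeq\omega^2V_b/\epsilon^2$, (\ref{eq:diss}) gives $\Gamma\Omega^{-1}\Gamma'\preceq\epsilon^2V_b$. Almost surely, $a=a(h)$ is the gradient of the convex function $\psi(h)=\max\{a'h:\sigma(a)\le1\}$. It satisfies $a'V_ba\le1/(1+\epsilon^2)$. Put
\[
B=a'\Gamma\Omega^{-1}(h-\E h),\qquad \zeta=\phi(z_\alpha)/\alpha .
\]
Lemma \ref{lem:key} gives
\begin{equation}\label{eq:mgf}
\E e^{\zeta B}\le\exp\Big\{\frac{\zeta^2\epsilon^2}{2(1+\epsilon^2)}\Big\}=e^{\zeta(c_\alpha-z_\alpha)}.
\end{equation}

Under $H_0$ and given $h$, the statistic $K$ is normal with mean $B$ and variance at most $\sigma(a)^2\le1$. We claim that
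\begin{equation}\label{eq:cond}
P(K\ge c_\alpha\mid h)\le\alpha\,e^{\zeta(B-c_\alpha+z_\alpha)}.
\end{equation}
If $B<c_\alpha$, the left side is at most $\bar\Phi(c_\alpha-B)$. The concave function $\log\bar\Phi$ lies below its tangent at $z_\alpha$, which gives (\ref{eq:cond}).

If $B\ge c_\alpha$, the right side is at least $\alpha e^{\zeta z_\alpha}$. This exceeds $1.4$ at $\alpha=0.05$. It increases with $z_\alpha$, since the derivative of its logarithm is $z_\alpha\,d\zeta/dz_\alpha>0$. So (\ref{eq:cond}) holds in this case too. Taking expectations and using (\ref{eq:mgf}) proves (a).

(b) Let $a$ attain $\psi_0(\pi)$, and take $C=C_a$. Direct calculation gives $\tfrac12\nabla\sigma_0^2(a)=\var(Y-bX)\,a$. The first-order condition for $a$ is therefore
\[
\pi=\psi_0(\pi)\var(Y-bX)\,a .
\]
The variable $Z=a'(Y-bX)$ has variance one. Tilt the alternative law by a density proportional to $\exp\{-(\beta-b)\psi_0(\pi)Z\}$. This leaves the covariance unchanged and, by the last display, makes the mean of $Y-bX$ zero. The tilted law thus belongs to $H_0$. The Neyman--Pearson lemma for this pair gives the bound.

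(c) Uniformly in $C$, $h/m\to_p(pb+q)\pi_0$. By strict convexity, $a(h)$ converges in probability to the maximizer $a_0$ defining $\psi_0(\pi_0)$. Hence $K=a_0'(Y-bX)+o_p(1)$. The leading term is normal with mean $\theta\psi_0(\pi_0)>z_\alpha$ and variance at most one. As $c_\alpha\to z_\alpha$, the smallest power has lower limit at least $\Phi(\theta\psi_0(\pi_0)-z_\alpha)$. Part (b) gives the reverse inequality. \qed

\subsubsection*{Estimated variances}

Fix $k$, $b$, $\epsilon$ and $(p,q)$, and take $\sigma=\sigma_\epsilon$. Suppose that $\sqrt n(Y-b\pi_n,X-\pi_n)$ has a centered normal limit with covariance as in Assumption \ref{ass:normal}. Suppose also that $n$ times the variance estimators converge in probability to the two marginal variances.

Pass to a subsequence along which $\sqrt n(pb+q)\pi_n$ either converges, or diverges with a convergent direction. In the first case, the continuous mapping theorem reduces the claim to Theorem \ref{thm:test}(a). In the second, the rescaled $a(h)$ has a constant limit, so $K$ has a centered normal limit with variance at most one. The upper limit of the rejection probability is thus at most $\alpha$ for every sequence $\pi_n$.

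\subsubsection*{Proposition \ref{prop:zero}}

Under $H_0$, $\xi=V_y^{-1/2}Y$ is standard normal. Write $V_y^{-1/2}X=e+B\xi$, with $e$ independent of $\xi$ and $\|B\|\le\kappa$. Given $e$, the rejection region is
\[
\{\xi:\ \xi'e+\xi'(B-\kappa I)\xi-z_\alpha\|e+B\xi\|>0\}.
\]
The function defining it is concave, so the region is convex. By the Cauchy--Schwarz inequality it does not meet the ball $\|\xi\|\le z_\alpha$. It therefore lies in a half-space at distance $z_\alpha$ from the origin, which has probability $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Here $\lesssim$ hides constants that depend only on $(M,\alpha,\eta)$.

(a) The eigenvalues of $V_b$ are bounded away from zero and infinity. Also $\kappa\lesssim\rho$, and $\var g$ and $\var h$ have bounded norms. Each statistic equals $g'V_b^{-1}h/(3h'V_b^{-1}h)^{1/2}$. By (\ref{eq:Gamma}),
\[
\E(g'V_b^{-1}h)=(\beta-b)(p\beta+q)\pi'V_b^{-1}\pi+\tr(V_b^{-1}\Gamma),\qquad
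|\tr(V_b^{-1}\Gamma)|\le2\kappa|q-bp|k .
\]
Moreover,
\[
\var(g'V_b^{-1}h)+\E(h'V_b^{-1}h)\lesssim v^2:=k+\mu^2\{(\beta-b)^2+(p\beta+q)^2\}.
\]
Choose the sign of $(p,q)$ so that $(\beta-b)(p\beta+q)\ge0$. By the Chebyshev and Markov inequalities, the power is at least $1-\eta$ once
\[
\frac{\mu^2|\beta-b|\,|p\beta+q|}{\rho k|q-bp|+v}
\]
exceeds a constant. Up to constants, this ratio is the first term of $\Delta$ for $\pm(1,b)$ and the second for $\pm(0,1)$, with $\mu$ in place of $m$. Both terms increase in $m$, which proves (a).

(b) We may take $S=sI$ with $s=1/M$. Indeed, adding independent noise to $Y$ produces the given $S$ and does not increase the canonical correlations.

Let $P_{\beta,c}$ be the law of the data when $C=cI$ and $\pi\sim\mathcal{N}(0,\lambda I)$, where $\lambda=Am^2/k$. Chernoff's bound gives $P(\|\pi\|<m)\le(e/A)^{k/2}$ for $A>e$. Fix $A$ so that this is at most $\eta/2$ for all $k$. If $|c|\le\rho\sqrt s$, then $P_{b,c}$ is a mixture of null laws. By Pinsker's inequality, it suffices to find such a $c$ with $\mathrm{KL}(P_{\beta,0}\|P_{b,c})\lesssim\Delta^2$ whenever $\Delta$ is small.

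Under $P_{\beta,c}$ the pairs $(X_j,Y_j)$ are i.i.d., with $X_j\sim\mathcal{N}(0,1+\lambda)$ and
\[
Y_j\mid X_j\sim\mathcal{N}\Big(\frac{\beta\lambda+c}{1+\lambda}X_j,\ s+\beta^2\lambda-\frac{(\beta\lambda+c)^2}{1+\lambda}\Big).
\]
At $c=0$ the conditional variance is $s+\beta^2\lambda/(1+\lambda)\ge s$. For two normal laws with variances at least $s/2$, the divergence is at most a constant times the sum of the squared differences of their means and variances. There are three cases.

\emph{Case 1: $\rho k\le\sqrt{k+m^2}$.} Take $c=0$. Since $|\beta+b|\le2M$,
\[
\mathrm{KL}\lesssim\frac{k\lambda^2(\beta-b)^2}{1+\lambda}\lesssim\frac{m^4(\beta-b)^2}{k+m^2}\lesssim\Delta^2 .
\]

In the remaining cases $\rho k>\sqrt{k+m^2}$, so $\lambda|\beta-b|\le2A\rho\Delta$. For small $\Delta$, every $c$ with $|c|\le2\lambda|\beta-b|$ is then admissible.

\emph{Case 2: $m^2(\beta^2+b^2)\le k$.} Take $c=\lambda(\beta-b)$. The conditional means agree, and the conditional variances differ by $\lambda|\beta^2-b^2|\le A\Delta\sqrt{2/k}$. For small $\Delta$ both variances exceed $s/2$, and $\mathrm{KL}\lesssim\Delta^2$.

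\emph{Case 3: $m^2(\beta^2+b^2)>k$.} Let $b^*$ be an element of $\{b,-b\}$ closest to $\beta$. The first term of $\Delta$ gives $m|\beta-b^*|\le\sqrt2\Delta$. Conditioning on $\pi$,
\[
\mathrm{KL}(P_{\beta,0}\|P_{b^*,0})\le\frac{k\lambda(\beta-b^*)^2}{2s}\lesssim\Delta^2 .
\]
Finally, $P_{b^*,0}=P_{b,c}$ for $c=\lambda(b^*-b)$. This value is admissible because $|b^*-b|\le2|\beta-b|$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, I. and T. B. Armstrong (2017): ``Unbiased Instrumental Variables Estimation under Known First-Stage Sign,'' \emph{Quantitative Economics}, 8, 479--503.

Angrist, J. D. and A. B. Krueger (1992): ``The Effect of Age at School Entry on Educational Attainment: An Application of Instrumental Variables with Moments from Two Samples,'' \emph{Journal of the American Statistical Association}, 87, 328--336.

Bekker, P. A. (1994): ``Alternative Approximations to the Distributions of Instrumental Variable Estimators,'' \emph{Econometrica}, 62, 657--681.

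Burgess, S., N. M. Davies and S. G. Thompson (2016): ``Bias due to Participant Overlap in Two-Sample Mendelian Randomization,'' \emph{Genetic Epidemiology}, 40, 597--608.

Cha, J., Y. Sasaki and N. M. P. Tan (2026): ``Bounds for Standard Errors in Combined Data,'' arXiv:2606.24867.

Chioda, L. and M. Jansson (2009): ``Optimal Invariant Inference When the Number of Instruments Is Large,'' \emph{Econometric Theory}, 25, 793--805.

Choi, J., J. Gu and S. Shen (2018): ``Weak-Instrument Robust Inference for Two-Sample Instrumental Variables Regression,'' \emph{Journal of Applied Econometrics}, 33, 109--125.

Cocci, M. D. and M. Plagborg-M{\o}ller (2025): ``Standard Errors for Calibrated Parameters,'' \emph{Review of Economic Studies}, 92.

Inoue, A. and G. Solon (2010): ``Two-Sample Instrumental Variables Estimators,'' \emph{Review of Economics and Statistics}, 92, 557--561.

Julier, S. J. and J. K. Uhlmann (1997): ``A Non-Divergent Estimation Algorithm in the Presence of Unknown Correlations,'' \emph{Proceedings of the American Control Conference}.

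Kasenally, F., R. Guan and F. Windmeijer (2026): ``Two-Sample IV: Efficient Two-Step Estimation and Tests for Overidentification and Weak-Instruments,'' arXiv:2606.20240.

Kleibergen, F. (2002): ``Pivotal Statistics for Testing Structural Parameters in Instrumental Variables Regression,'' \emph{Econometrica}, 70, 1781--1803.

Klevmarken, N. A. (1982): ``Missing Variables and Two-Stage Least-Squares Estimation from More than One Data Set,'' Working Paper 62, Research Institute of Industrial Economics, Stockholm.

Marshall, J. (2019): ``The Anti-Democrat Diploma: How High School Education Decreases Support for the Democratic Party,'' \emph{American Journal of Political Science}, 63, 67--83.

Mikusheva, A. and L. Sun (2022): ``Inference with Many Weak Instruments,'' \emph{Review of Economic Studies}, 89, 2663--2686.

Morgan, W. A. (1939): ``A Test for the Significance of the Difference Between the Two Variances in a Sample from a Normal Bivariate Population,'' \emph{Biometrika}, 31, 13--19.

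Mounier, N. and Z. Kutalik (2023): ``Bias Correction for Inverse Variance Weighting Mendelian Randomization,'' \emph{Genetic Epidemiology}, 47, 314--331.

Pitman, E. J. G. (1939): ``A Note on Normal Correlation,'' \emph{Biometrika}, 31, 9--12.

Schur, F., N. Pfister, P. Ding, S. Mukherjee and J. Peters (2026): ``Many Experiments, Few Repetitions, Unpaired Data, and Sparse Effects: Is Causal Inference Possible?'' arXiv:2601.15254.

\"Ust\"unel, A. S. and M. Zakai (2000): \emph{Transformation of Measure on Wiener Space}, Springer.

van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

Ye, T., J. Shao and H. Kang (2021): ``Debiased Inverse-Variance Weighted Estimator in Two-Sample Summary-Data Mendelian Randomization,'' \emph{Annals of Statistics}, 49, 2079--2100.

\endgroup
\end{document}
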